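# How much can a partition save? Partition and Code at almost every density exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a graph compressor make up for ignoring isomorphism just by choosing its blocks well? We study this question for the Partition and Code (PnC) framework of Bouritsas, Loukas, Karalias and Bronstein, with blocks of at most $k$ vertices, average degree $n^{\gamma+o(1)}$, $0<\gamma<1$, and $n\to\infty$. On random graphs, every partition and dictionary needs at least $(1/k-o(1))\,n\log n$ bits more than the unlabelled Erdős–Rényi code. We match this order on *every* graph, provided that $\gamma$ is irrational and not a Liouville number and that cuts use one Erdős–Rényi model per pair of block sizes. The main ingredient is an extremal theorem. For every irrational non-Liouville $\rho>1$ and every $k$, all sufficiently large graphs with $n^{2-1/\rho}$ edges have $k$ vertices spanning at least $\rho k-B$ edges, where $B$ depends only on $\rho$. This is optimal up to the value of $B$. The earlier method of Janzer, Sudakov and Tomon loses a power of $k$ at these exponents.

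## 1 Introduction

A typical graph on $n$ vertices has $n!$ labelled versions, so a code that keeps them apart wastes about $n\log n$ bits. PnC [1] never tests whole graphs for isomorphism. It cuts the input into blocks of bounded size, names the blocks through a dictionary, and stores the remaining edges with a null model. Its authors prove a quadratic gain under a community-type condition, and a further linear gain from the dictionary.

That analysis takes the partition as given. Optimising it raises three questions.

*Q1. How much can the best partition save?* Choosing the blocks uses part of the freedom to relabel the graph. This affects the length at order $n\log n$, between the two scales studied in [1].

*Q2. Which graphs allow this saving?* At edge density $n^{-1/\rho}$, moving an edge from the cut into a block saves about $(\log n)/\rho$ bits. Recovering $\log n!$ therefore takes about $\rho$ internal edges per vertex. An adversarial graph could be much poorer in small dense subgraphs than a random one.

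*Q3. How large must the blocks be?* If the blocks have $k$ vertices and $\rho k-\Delta$ edges, a fraction $\Delta/(\rho k)$ of $\log n!$ is lost. We need the smallest *deficiency* $\Delta$ that the edge count alone guarantees. This is a form of Erdős's problem on $k$ vertices spanning a prescribed number of edges [5, 6].

**Theoretical results.** Call a number *Diophantine* if it is irrational and not a Liouville number. We prove that for Diophantine $\rho$ the deficiency is bounded independently of $k$ (Theorem 2). For instance, if $\varphi$ is the golden ratio and $n$ is large in terms of $k$, then $n^{2-1/\varphi}$ edges force $k$ vertices spanning at least $\varphi k-7$ edges.

At these densities, the worst-case excess of PnC over the unlabelled Erdős–Rényi code is then $\Theta_\rho(1/k)\cdot n\log n$ (Theorem 1). The upper bound holds for all graphs when cuts are coded by block size. For the cut code implemented in [1], it holds when the degree exponent is below $1/2$ and no large vertex set is nearly independent.

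## 2 Related work

**Coding unlabelled graphs.** Naor [2] and Choi and Szpankowski [3] recover the leading term of $\log n!$ for uniform and Erdős–Rényi graphs. Shuffle coding [4] recovers the whole discount on datasets by using canonical forms. We do not improve on these codes. Our compression results concern what bounded blocks and null-model cuts can achieve.

**Small dense subgraphs.** The closest earlier result is that of Janzer, Sudakov and Tomon [8], which extends work of Jiang and Newman [7]. It implies that $n^{2-1/\rho}$ edges force a bounded subgraph of average degree arbitrarily close to $2\rho$. The proof glues the balanced trees of Bukh and Conlon [9] along their leaves, and optimising its parameters gives deficiency $O(\sqrt k)$.

For rational $\rho$, one tree gives bounded deficiency once the edge count has a large constant factor. For irrational $\rho$, the tree must grow with $k$ and every leaf adds to the deficiency. The resulting bound is a power of $k$ for every Diophantine $\rho$. We know of no earlier proof of bounded deficiency at any irrational exponent. A minimum-degree version of [8] appears in [13]. For triple systems just below quadratic density, logarithmic deficiency is proved in [12].

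**Rational exponents.** Subdividing all edges and adding two hubs is the operation behind the recent proof of the rational exponents conjecture, first obtained with GPT-6 Astra (see [10]). There it is iterated along the Euclidean algorithm. Our Lemma 4 is a version of that operation, with a short proof that suffices here. The case $\ell=1$ of Lemma 3 corresponds to the Erdős–Simonovits reduction [11], and Lemma 1 is the path case of an argument in [9]. Our contribution is to show that subdivision *contracts* the deficiency, and to combine it with a second reduction so that infinitely many steps have finite total cost.

## 3 Preliminaries

Logarithms are in base 2.

**Graphs.** Graphs are simple and undirected. We write $e(S)$ for the number of edges inside a vertex set $S$. The length of a path is its number of edges.

**Reference encodings.** Let $N=\binom n2$, and let $\mathfrak G_{n,m}$ be the set of unlabelled graphs with $n$ vertices and $m$ edges. The unlabelled Erdős–Rényi code, used as a baseline in [1], has length $\mathrm L_{\text{ER-S}}=\log|\mathfrak G_{n,m}|+O(\log n)$. Wright [14] proved that $|\mathfrak G_{n,m}|\sim\binom Nm/n!$ whenever $\min(m,N-m)/n-\frac12\ln n\to\infty$. In our range, therefore,

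$$\mathrm L_{\text{ER-S}}=\log\binom Nm-n\log n+O(n).\tag{1}$$

**Diophantine numbers.** A real $\xi$ is Diophantine exactly when there are $c,\mu>0$ with $|\xi-p/q|\ge cq^{-\mu}$ for all integers $p$ and $q\ge1$. Almost all reals are Diophantine, as are all algebraic irrationals. The property is preserved by invertible maps $\xi\mapsto(a\xi+b)/(c\xi+d)$ with integer coefficients. In particular, $\gamma$ is Diophantine if and only if $1/(1-\gamma)$ is.

## 4 The encoders

### 4.1 Step 1. Partitioning

The encoder splits the vertices into $b$ blocks of sizes $k_1,\dots,k_b\le k$. As in the analysis of [1], blocks need not be connected.

### 4.2 Step 2. Block encoding

Our lower bound allows any dictionary and charges nothing for the blocks. Our upper bounds write down the size and adjacency matrix of each block, which takes $O_k(n)$ bits in total.

### 4.3 Step 3. Cut encoding

We consider two null models for the edges between blocks.

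**Coding by block size.** For $a\le a'$, let $\Omega_{aa'}$ be the set of vertex pairs that lie in two distinct blocks of sizes $a$ and $a'$. If $e_{aa'}$ of these pairs are edges, the cut length is

$$\sum_{a\le a'}\left[\log(|\Omega_{aa'}|+1)+\log\binom{|\Omega_{aa'}|}{e_{aa'}}\right].\tag{2}$$

With equal blocks, this is the Erdős–Rényi code of the cut.

**Hierarchical coding.** This is the code implemented in [1]. Let $m_{ij}$ count the edges between blocks $i$ and $j$, and put $m_c=\sum_{i<j}m_{ij}$ and $Q=\binom b2$. The cut length is

$$\log\Big(1+\sum_{i<j}k_ik_j\Big)+\log\binom{Q+m_c-1}{m_c}+\sum_{i<j}\log\binom{k_ik_j}{m_{ij}}.\tag{3}$$

For either cut code, $\mathrm L_k(G)$ denotes the smallest total length over all partitions and dictionaries.

## 5 Theoretical analysis: an excess of order 1/k

**Theorem 1.** *Fix $k\ge2$ and $\gamma\in(0,1)$. Let $m=n^{1+\gamma+o(1)}$ and $n\to\infty$.*

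*(1a) With either cut code, all but a fraction $2^{-n}$ of the labelled graphs with $n$ vertices and $m$ edges satisfy*

$$\mathrm L_k(G)\ge \mathrm L_{\text{ER-S}}+\frac1k\,n\log n-O_k(n).$$

*(1b) If $\gamma$ is Diophantine, there is a constant $C_\gamma$, independent of $k$, such that with cut code (2) every graph with $n$ vertices and $m$ edges satisfies*

$$\mathrm L_k(G)\le \mathrm L_{\text{ER-S}}+\Big(\frac{C_\gamma}k+o(1)\Big)n\log n.$$

*(1c) The bound in (1b) also holds with cut code (3), provided that $\gamma<1/2$ is Diophantine and every set of at least $n/\log n$ vertices spans at least $n^{1+\gamma-o(1)}$ edges.*

The upper bounds rest on our main result.

**Theorem 2.** *For every Diophantine $\rho>1$ there is a constant $B=B(\rho)$ with the following property. For every $k\ge2$ there are $\varepsilon>0$ and $n_0$ such that, for $n\ge n_0$, every graph with at most $n$ vertices and at least $n^{2-1/\rho-\varepsilon}$ edges has $k$ vertices spanning at least $\rho k-B$ edges.*

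We make three remarks.

(a) *Theorem 2 is optimal up to the value of $B$.* This is the classical deletion argument [6]. Take $G(n,p)$ with $p=3n^{-1/\rho}$. The expected number of sets of $j$ vertices, $2\le j\le k$, that span more than $\rho(j-2)+1$ edges is $o(n^{2-1/\rho})$. After deleting all edges inside such sets, with high probability at least $n^{2-1/\rho}$ edges remain. Every set of between $2$ and $k$ vertices now has deficiency at least $2\rho-1$.

(b) *The order of the subgraphs in [8] is determined.* For Diophantine $\rho$ and small $\delta>0$, large graphs with $n^{2-1/\rho}$ edges contain a subgraph of average degree at least $2\rho-\delta$ on $\lceil 2B/\delta\rceil$ vertices. By (a), $\Omega(1/\delta)$ vertices can be necessary.

(c) *The saving comes from the partition.* The encoders in (1b) and (1c) use no dictionary and no isomorphism test. Their partitions are found greedily in time $n^{k+O(1)}$. For fixed $k$, a dictionary can improve the length by only $O_k(n)$ bits.

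**Idea of the proof.** Suppose $1<\rho<2$. We fix two hubs and form an auxiliary graph whose vertices are neighbours of the hubs and whose edges are paths. It poses the same problem with a new exponent. Each unit of deficiency there costs less than half a unit in the original graph, so the hubs of later rounds become geometrically cheaper.

This process follows the continued fraction of $\rho$, and a very large partial quotient makes a round too expensive. A second reduction shrinks such a quotient at logarithmic cost, but it changes all later quotients. We stop it early enough that the next contraction is very strong. For Diophantine $\rho$, these contractions outweigh the growth of the later quotients. The proofs are in Appendix A.

## 6 Conclusion

At almost every exponent, the edge count alone forces $k$-vertex subgraphs that are within a constant number of edges of the probabilistic limit. This determines, up to a factor depending on the exponent, how closely PnC with cut code (2) approaches the unlabelled Erdős–Rényi code in the worst case.

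The results are asymptotic, and our constant $B(\rho)$ is not uniform in $\rho$. We do not prove Theorem 2 for Liouville numbers or, with its saving $n^{-\varepsilon}$, for rationals. A natural test case is whether $n^{3/2-\varepsilon(k)}$ edges force $k$ vertices spanning $2k-O(1)$ edges.

## Appendix A. Theoretical analysis

### A.1 Preliminaries

Fix $k\ge2$. For $\rho>1$ write $x=\rho-1$. The *deficiency* of a set $S$ is $\rho|S|-e(S)$. A *$(\rho,B)$-chain* is a list of $k$ distinct vertices in which every initial segment has deficiency at most $B$. Longer lists are cut to their first $k$ entries. Appending a vertex raises the deficiency by at most $\rho$, and by at most $x$ if the vertex has a neighbour in the list.

A sequence of graphs is *$\rho$-dense* if, for some scale $P\to\infty$, its members have at most $P^{\rho+o(1)}$ vertices and at least $P^{2\rho-1-o(1)}$ edges. Let $\beta(\rho)$ be the least $B$ such that, in every $\rho$-dense sequence, all but finitely many members contain a $(\rho,B)$-chain. The minimum exists because only finitely many deficiencies are possible, and $0\le\beta(\rho)\le\rho k$.

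To prove Theorem 2, it suffices to bound $\beta(\rho)$ by some $B$ independent of $k$. Indeed, if no $\varepsilon$ worked for this $B$, we could choose counterexamples with $\varepsilon\to0$ and $n\to\infty$. They would form a $\rho$-dense sequence with scale $n^{1/\rho}$ and no $(\rho,B)$-chains.

**Lemma 1.** *Let $\ell\ge1$ and $(\ell-1)x\le1$. If two vertices are joined by at least $k^\ell$ paths of length $\ell$, the graph has a $(\rho,2\rho+1)$-chain.*

*Proof.* The paths cover at least $k$ vertices, since otherwise there would be at most $k^{\ell-1}$ of them. List the two ends, with deficiency at most $2\rho$. Then take the paths in turn and append their unlisted vertices in path order.

A path contributes at most $\ell-1$ vertices, each adjacent to its predecessor. While it is processed, the deficiency therefore rises by at most $(\ell-1)x\le1$. The last new vertex is also adjacent to its successor, which is already listed. Hence the net change over the path is at most $0$. ∎

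**Lemma 2.** *Let $|V|=\nu$, and give each $u\in V$ a set $R(u)\subseteq V$ of exactly $M\ge1$ elements. Let $\mathcal T$ be a multiset of quadruples $(y,u,v,z)$ with $y\in R(u)$ and $z\in R(v)$. Then at least $|\mathcal T|/(4\nu^2)$ of them share the same $y$ and the same $z$, and have their middle entries in one set of at most $2M$ elements.*

*Proof.* Put $W_y=\{u:y\in R(u)\}$ and $a_y=\max(|W_y|,M)$. Then $\sum_y a_y\le2\nu M$. So some pair $(y,z)$ is the outer pair of at least $a_ya_z|\mathcal T|/(4\nu^2M^2)$ quadruples.

Independently choose uniform subsets $W\subseteq W_y$ and $W'\subseteq W_z$ of sizes $\min(|W_y|,M)$ and $\min(|W_z|,M)$. Each of these quadruples has $u\in W$ and $v\in W'$ with probability $M^2/(a_ya_z)$. Some choice retains at least the expected number. ∎

### A.2 Changing the exponent: two reductions

**Lemma 3.** *If $\ell\ge1$ is an integer with $(\ell-1)x\le1<\ell x$, then*

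$$\beta(\rho)\le2\rho+1+\beta(\ell x).$$

**Lemma 4.** *If $\ell\ge2$ is an integer with $(\ell-1)x<1<\ell x$, and $r=1-(\ell-1)x$, then*

$$\beta(\rho)\le2\rho+1+r\,\beta(x/r).$$

In Lemma 4 we have $0<r<x$, so both new exponents exceed $1$.

*Common setup.* Suppose the lemma in question fails. Then there is a $\rho$-dense sequence in which no member has a chain with the claimed bound. In each member, pass to a subgraph $G$ whose minimum degree is at least the ratio of edges to vertices. Thus $G$ has $\nu\le P^{1+x+o(1)}$ vertices and minimum degree at least $d$, for an integer $d=P^{x+o(1)}$.

Every vertex starts at least $(d-\ell)^\ell$ paths of length $\ell$. The claimed bounds are at least $2\rho+1$, so Lemma 1 gives:

(∗) For each $1\le\ell'\le\ell$, any two vertices are joined by fewer than $k^\ell$ paths of length $\ell'$.

*Proof of Lemma 3.* Put $\rho'=\ell x$. By (∗), the paths of length $\ell$ from any vertex $u$ have at least

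$$M=\big\lceil((d-\ell)/k)^\ell\big\rceil=P^{\rho'+o(1)}$$

distinct endpoints. Let $R(u)$ consist of exactly $M$ of them.

*The auxiliary graph.* Apply Lemma 2 to all $(y,u,v,z)$ such that $uv$ is an edge, $y\in R(u)$ and $z\in R(v)$. There are at least $\nu dM^2$ such quadruples. We obtain roots $y,z$ and a set $U$ of at most $2M$ middle entries, which spans at least

$$\frac{dM^2}{8\nu}\ge P^{2\rho'-1-o(1)}$$

edges. For each $u\in U$, fix a path $T_u$ of length $\ell$ from one of the roots to $u$.

At most $2M\ell$ edges $uv$ inside $U$ have $v\in T_u$ or $u\in T_v$. This is a negligible fraction, because $\rho'>1$. Colour the vertices of $G$ red or blue uniformly at random. Keep $u\in U$ if it is red and the rest of $T_u$ is blue. Each of the other edges keeps both ends with probability at least $4^{-\ell-1}$. For a suitable colouring, the graphs induced on the kept vertices therefore form a $\rho'$-dense sequence. Eventually they contain a $(\rho',\beta(\rho'))$-chain $u_1,\dots,u_k$.

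*Lifting the chain.* For $i=1,\dots,k$, append the unlisted vertices of $T_{u_i}$, starting from its root. The roots cost at most $2\rho$ in total. Each path contributes at most $\ell$ further vertices, and each of these is adjacent to its blue predecessor.

The vertex $u_i$ is red, so it lies on no earlier path. It also brings its edges to $u_1,\dots,u_{i-1}$, and these differ from the edge to its predecessor. After round $i$, the deficiency is thus at most

$$2\rho+\ell x\,i-e(\{u_1,\dots,u_i\})\le2\rho+\beta(\rho').$$

Within a round, the vertices between the root and $u_i$ add at most $(\ell-1)x\le1$. We have found a chain with the claimed bound, a contradiction. ∎

*Proof of Lemma 4.* Put $\rho'=x/r$, and let $R(u)$ consist of exactly $d$ neighbours of $u$.

*The auxiliary graph.* Take each path of length $\ell$, from $u$ to $v$ say, together with each choice of $y\in R(u)$ and $z\in R(v)$ outside the path. This gives at least $\nu(d-\ell)^{\ell+2}$ quadruples $(y,u,v,z)$. Lemma 2 yields hubs $y,z$, possibly equal, and a family of at least

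$$\frac{(d-\ell)^{\ell+2}}{4\nu}\ge P^{(\ell+1)x-1-o(1)}=P^{2x-r-o(1)}$$

oriented paths. They avoid the hubs, start at neighbours of $y$, end at neighbours of $z$, and have at most $2d$ ends altogether.

Suppose a path $w_0\dots w_\ell$ of the family has a given vertex $w$ in position $i$, where $0<i<\ell$. Then $yw_0\dots w_i$ and $w_i\dots w_\ell z$ are paths of lengths $i+1\le\ell$ and $\ell-i+1\le\ell$. By (∗), $w$ is interior to at most $\ell k^{2\ell}$ paths of the family. Also, at most $2k^\ell$ paths have any given pair of ends.

We can therefore greedily retain a constant fraction of the paths so that their interiors are disjoint and their pairs of ends are distinct. Next, colour the vertices at random and keep the paths with red ends and blue interior. Some colouring keeps a fraction at least $2^{-\ell-1}$. Now no end of a kept path is interior to another.

Let $G'$ have the ends of the kept paths as vertices, with one edge for each kept path. It has at most $(P^r)^{\rho'+o(1)}$ vertices and at least $(P^r)^{2\rho'-1-o(1)}$ edges. These graphs form a $\rho'$-dense sequence with scale $P^r$, so eventually $G'$ contains a $(\rho',\beta(\rho'))$-chain $u_1,\dots,u_k$.

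*Lifting the chain.* List the hubs. In round $i$, append $u_i$, which costs at most $x$ because it is adjacent to a hub. Then, for each edge of $G'$ from $u_i$ to an earlier $u_j$, append the interior of the corresponding path in order. Each such path brings $\ell-1$ new vertices and at least $\ell$ new edges, so it changes the deficiency by at most $(\ell-1)\rho-\ell=-r$. After round $i$, the deficiency is at most

$$2\rho+xi-r\,e_{G'}(\{u_1,\dots,u_i\})\le2\rho+r\,\beta(\rho').$$

Within a round it exceeds its value at the start of the round by at most $x+(\ell-2)x<1$. This is again a chain with the claimed bound, a contradiction. ∎

**Example.** For $\rho=\varphi$ we have $\ell=2$, $r=2-\varphi$ and $x/r=\varphi$. Lemma 4 gives $\beta(\varphi)\le(2\varphi+1)/(\varphi-1)<7$ for every $k$.

### A.3 Why is the total cost bounded? Proof of Theorem 2

Lemma 3 with $\ell=1$ gives $\beta(\xi)\le2\xi+1+\beta(\xi-1)$ for $\xi>2$. Write $\{\xi\}$ for the fractional part. By iteration, every irrational $\xi>1$ satisfies

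$$\beta(\xi)\le3\xi^2+\beta(1+\{\xi\}).\tag{4}$$

Put $f(x)=\beta(1+x)$. By (4), it suffices to bound $f(x_0)$ for the Diophantine number $x_0=\{\rho\}$.

For irrational $x\in(0,1)$, define $\ell=\lceil1/x\rceil\ge2$ and $r=r(x)=1-(\ell-1)x$. Then $\ell x<2$ and $0<r<x$. Since also $r\le1-x$, we have $r<1/2$. Lemma 3 gives the first inequality below. Lemma 4 together with (4) gives the second.

$$f(x)\le5+f(x-r),\tag{5}$$

$$f(x)\le5+3x^2/r+r\,f(\{x/r\}).\tag{6}$$

Both new arguments are irrational and lie in $(0,1)$.

**The schedule.** Start from $x_0$ with weight $s_0=1$. Stage $t$ begins with $x=x_t$ and the threshold $J=4s_t^{-1/2}\ge4$, and proceeds as follows.

1. While $x^2/r(x)>J$, replace $x$ by $x-r(x)$. Let $j_t$ be the number of replacements.
2. Set $x_{t+1}=\{x/r(x)\}$ and $s_{t+1}=r(x)\,s_t$.

The schedule does not depend on $k$. Call stage $t$ *long* if $j_t\ge1$.

Consider one replacement. There $r<x^2/4$, so $\ell r<x/2<x-r$. Moreover,

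$$1-(\ell-1)(x-r)=\ell r.$$

This quantity lies strictly between $0$ and $x-r$. The replacement therefore leaves $\ell$ unchanged and multiplies $r$ by $\ell$. Writing $r_t=r(x_t)$, we see that the loop stops, with

$$2^{j_t}\le\ell^{j_t}<1/r_t.\tag{7}$$

Every stage has $s_{t+1}\le s_t/2$. In a long stage, let $\tilde x$ be the value before the last replacement. The final value of $r$ is then $\ell\,r(\tilde x)<\ell\tilde x^2/J<2/J$. Hence

$$s_{t+1}\le s_t^{3/2}/2\qquad\text{in every long stage.}\tag{8}$$

Applying (5) $j_t$ times and then (6) gives

$$s_tf(x_t)\le5s_tj_t+5s_t+12\sqrt{s_t}+s_{t+1}f(x_{t+1}).$$

We have $s_t\le2^{-t}$ and $f\le2k$, so $s_tf(x_t)\to0$. Summing over $t$,

$$f(x_0)\le5\sum_{t\ge0}s_tj_t+\sum_{t\ge0}\big(5\cdot2^{-t}+12\cdot2^{-t/2}\big).\tag{9}$$

The right side does not involve $k$. It remains to prove that $\sum_t s_tj_t$ converges.

**Heights.** Say that a number has *height at most $H$* if it equals $(ax_0+b)/(cx_0+d)$ for integers with $|a|+|b|\le H$ and $|c|+|d|\le H$. Because $x_0$ is Diophantine, there is $\mu\ge1$ such that

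$$|ax_0+b|\ge(2|a|+2|b|)^{-\mu}$$

for all integer pairs $(a,b)\ne(0,0)$. A nonzero number of height at most $H$ therefore has absolute value at least $(2H)^{-\mu-1}$. An integer map $\xi\mapsto(a\xi+b)/(c\xi+d)$ multiplies the height bound by at most $\max(|a|+|b|,|c|+|d|)$.

A replacement is the map $x\mapsto\ell x-1$, whose factor is $\ell+1\le\ell^2$. By (7), the loop of a long stage has total factor at most $r_t^{-2}$. With $a=\lfloor x/r\rfloor$, step 2 is the map

$$x\longmapsto\frac{(1+a(\ell-1))x-a}{1-(\ell-1)x}.$$

Its factor is $1+a\ell<3/r\le r^{-3}=(s_t/s_{t+1})^3$.

Put $\sigma_t=\log(1/s_t)$. We conclude that $x_t$ has height at most $H_t$, where $h_t=\log(2H_t)$ is defined by $h_0=1$ and

$$h_{t+1}=h_t+3(\sigma_{t+1}-\sigma_t)+\begin{cases}2\log(1/r_t)&\text{if stage $t$ is long,}\\0&\text{otherwise.}\end{cases}\tag{10}$$

At the start of stage $t$ we have $\ell<2/x_t\le2(2H_t)^{\mu+1}$, so $2\ell H_t\le(2H_t)^{\mu+3}$. The nonzero number $r_t=1-(\ell-1)x_t$ has height at most $\ell H_t$. With $A=(\mu+1)(\mu+3)$, this and (7) give

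$$j_t\le\log(1/r_t)\le Ah_t.\tag{11}$$

**Convergence.** Suppose exactly $i$ long stages precede stage $t$. Induction using (10) and (11) gives

$$h_t\le(2A+1)^i(1+3\sigma_t).$$

By (8), each long stage multiplies $\sigma+2$ by at least $3/2$, and the other stages increase $\sigma$. Hence $\sigma_t\ge2(3/2)^i-2$. Since $(1+3\sigma)2^{-\sigma/2}$ is bounded for $\sigma\ge0$,

$$s_tj_t\le A(2A+1)^i(1+3\sigma_t)2^{-\sigma_t}=O\Big(A(2A+1)^i\,2^{-(3/2)^i}\Big).$$

Only long stages contribute to $\sum_ts_tj_t$, and there is at most one for each value of $i$. The sum converges, so (9) proves Theorem 2. ∎

### A.4 From dense blocks to short codes: Theorems 1b and 1c

Let $\rho=1/(1-\gamma)$, so that $2-1/\rho=1+\gamma$. Take $B$ and $\varepsilon$ from Theorem 2. Repeatedly remove a set of $k$ vertices spanning at least $\rho k-B$ edges, until none is left. For large $n$, the remaining set $S$ satisfies

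$$e(S)<n^{1+\gamma-\varepsilon}.\tag{12}$$

*Proof of Theorem 1b.* The blocks cost $O_k(n)$ bits, and the terms $\log(|\Omega_{aa'}|+1)$ cost $O_k(\log n)$ bits. We bound the binomial terms in (2).

*Case 1: $|S|\le n/\log n$.* Use the removed sets as blocks. Split $S$ into blocks of size $k$ and at most one smaller block. The number $m_{\rm in}=m-m_c$ of internal edges satisfies

$$(\rho-B/k-o(1))\,n\le m_{\rm in}\le kn/2.$$

The product of the binomial coefficients in (2) is at most $\binom N{m_c}$. Furthermore,

$$\log\binom N{m_c}\le\log\binom Nm-m_{\rm in}\log\frac{N-m}m\le\log\binom Nm-\Big(1-\frac B{\rho k}-o(1)\Big)n\log n.\tag{13}$$

Together with (1), this is the claim with $C_\gamma=B/\rho$.

*Case 2: $|S|>n/\log n$.* Discard the removed blocks. Pair up the vertices of $S$, except possibly one, and make all other vertices singletons. Then $|\Omega_{22}|\ge n^2/(4\log^2n)$, and $e_{22}<n^{1+\gamma-\varepsilon}$ by (12).

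For any $q\in(0,1)$ we have $\binom\omega j\le q^{-j}(1-q)^{-(\omega-j)}$. So we may bound each binomial term by charging $\log(1/q)$ per edge and $\log(1/(1-q))$ per non-edge. With $q=p:=m/N$ in every class, the total is at most

$$m\log\frac1p+(N-m)\log\frac1{1-p}\le\log\binom Nm+\log(N+1).$$

Now use $q=p/2$ on $\Omega_{22}$ instead. Each edge there costs one more bit, and each non-edge saves at least $\log(1+p/2)\ge p/2$. The net saving is at least

$$p|\Omega_{22}|/2-2e_{22}\ge n^{1+\gamma-o(1)}.$$

This exceeds $2n\log n$ for large $n$, so the total length is below $\mathrm L_{\text{ER-S}}$. ∎

*Proof of Theorem 1c.* The hypothesis and (12) exclude Case 2. The partition of Case 1 has $b=\lceil n/k\rceil$ blocks, so $k^2Q\le n(n+k)/2$. The first term of (3) is $O(\log n)$. The other two terms sum to at most

$$\log\frac{(k^2Q+k^2m)^{m_c}}{m_c!}\le\log\binom N{m_c}+m_c\log\frac{n(n+k)/2+k^2m}{N-m},$$

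where we used $\binom N{m_c}\ge(N-m)^{m_c}/m_c!$. The last term is $O_k(m/n+m^2/n^2)$, which is $o(n)$ for $\gamma<1/2$. The claim follows from (13) and (1). ∎

### A.5 What no partition can save: Theorem 1a

*Proof.* Fix a partition of the labelled vertex set into blocks of size at most $k$. Both cut lengths satisfy Kraft's inequality over the possible sets of cut edges, and neither depends on the order of the blocks. There are at most $2^{kn/2}$ choices for the internal edges. Hence at most $2^{\lambda+kn/2}$ graphs have cut length at most $\lambda$ under this partition.

A partition is determined by the set of smallest vertices of its blocks, together with an assignment of every other vertex to one of these. There are at least $n/k$ blocks, so there are at most $2^n\,n^{(1-1/k)n}$ partitions. Take

$$\lambda=\log\binom Nm-\Big(1-\frac1k\Big)n\log n-\Big(\frac k2+2\Big)n.$$

Then at most $2^{-n}\binom Nm$ graphs have cut length at most $\lambda$ under some partition. For all other graphs, the cut alone takes more than $\lambda$ bits, whatever the dictionary. Equation (1) completes the proof. ∎
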